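# Asymptotically Optimal Confidence Intervals for Monte Carlo Arithmetic in the Central Limit Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monte Carlo Arithmetic (MCA) estimates the significant bits of a result from $n$ perturbed runs. To certify them with probability $p$ and confidence $1-\alpha$, Sohier et al. either assume a normal error or require $n\ge\ln\alpha/\ln p$. We determine how far this alternative can be improved in the setting most favorable to normality: branch-free programs, at high precision, in which no single rounding error dominates. Noise is added to the result of each operation, and the final rounding to the host format is ignored.

In this setting we identify all limit distributions of the error. They are the terminal laws of martingales with volatility between 1 and 2, so normality can fail. We then compute how many bits a sound estimator must give up on a program whose error *is* asymptotically normal. For $p\to1$ and $n=(1-p)^{-\theta+o(1)}\to\infty$, the answer is an explicit function of $\theta$. It equals one bit up to $\theta=7-4\sqrt3$ and is positive for every $\theta<1$. For all $n$, $p\ge\frac12$ and $\alpha<\frac12$, the answer is $\log_2(1/\alpha)/(\gamma n)+O(1)$, where $\gamma<1$ is Barenblatt's anomalous exponent. The lower bounds apply to all estimators, and simple shifts attain them.

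## 1 Introduction

Stochastic arithmetic turns the output of a floating-point program into a random variable, whose spread measures the loss of accuracy. Runs are expensive, so this spread must be inferred from a small sample.

Sohier, de Oliveira Castro, Févotte, Lathuilière, Petit and Jamond [S+21] gave two confidence intervals for the number of significant bits. The first works with any sample size $n\ge2$ but assumes a centered normal error. The second assumes nothing about the distribution but needs about $\ln(1/\alpha)/(1-p)$ runs. For arbitrary distributions, a distant atom of mass just above $1-p$ shows that this order is necessary. That argument does not apply to the distributions produced by many small rounding errors.

In this paper, we find those distributions and the asymptotically best intervals for them, in the model stated in the abstract. The central limit theorem suggests that the normal interval should be valid. It is not, because the MCA noise doubles at each power of two, which lets earlier errors choose the size of later ones. We use this to build programs that no test on the sample distinguishes from normal ones, although they have fewer significant bits. We also prove that, asymptotically, no program in the class does worse.

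Section 2 recalls the background. Section 3 defines the problem and summarizes the answers. Section 4 characterizes the limit distributions. Sections 5 and 6 treat large and small samples, and Section 7 discusses limitations.

## 2 Background on Monte Carlo Arithmetic

### 2.1 The model and its estimators

Let $t$ be the virtual precision and $u=2^{-t}$. We use the variant of MCA [Par97] that replaces the exact result $y$ of each operation by
$$\operatorname{inexact}(y)=y+2^{e(y)}u\,\xi,\qquad e(y)=\lfloor\log_2|y|\rfloor+1,$$
with $\operatorname{inexact}(0)=0$. The variables $\xi$ are independent and uniform on $(-\frac12,\frac12)$. No further rounding is applied.

Let $X$ be the output, $Z=X-x_{\rm real}$ its error, and $Z_1,\dots,Z_n$ independent samples. The number of bits significant with probability $p$ is
$$s=-\log_2 Q,\qquad Q=\inf\{x:\mathbb P(|Z|\le x)\ge p\}.$$
Write $F$ for the standard normal distribution function and $z_p=F^{-1}(\frac{1+p}2)$. The two estimators of [S+21], the second in its real-valued form, are
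$$\hat s_{\rm CNH}=-\log_2\Big(\hat\sigma\,z_p\sqrt{(n-1)/\chi^2_{1-\alpha/2}}\Big),\qquad \hat s_{\rm B}=-\log_2\max_i|Z_i|.$$
Here $\hat\sigma$ is the sample standard deviation, and $\chi^2_{1-\alpha/2}$ is the lower $\alpha/2$ quantile of the $\chi^2$ law with $n-1$ degrees of freedom. The second estimator is a tolerance limit in the sense of Wilks [Wil41].

### 2.2 Earlier work

Non-normal outputs are reported in [Par97, S+21]. Kahan [Kah96] stresses that a few rounding errors may dominate the rest, a cause that our setting excludes. Martingales have been used to bound rounding errors from above [CHM21].

Sums with adaptively chosen variances are the subject of Peng's central limit theorem [Pen08, Rok15] and its functional version [DNS12]. Peng and Zhou [PZ20] compute the largest tail probability at one given threshold, and show that such sums can mislead a Gaussian test. We need instead a sharp relation between two quantiles of the same law when the scale is unknown.

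Such martingales can also concentrate abnormally near zero [GPZ14]. The exponent comes from Barenblatt's equation [BS69, AT10, AZ16], and we use it as a known result. To our knowledge, the realization of these laws by MCA programs, the quantile relation of Section 5 and the resulting optimal intervals are new.

### 2.3 Synthetic example: a sum equal to one

Start from 1 and add zero $N$ times. For large $t$, the error after $k$ additions, in units of $u/\sqrt{12}$, satisfies
$$S_k=S_{k-1}+\sigma_k\sqrt{12}\,\xi_k,\qquad \sigma_k=1+\mathbf 1_{S_{k-1}\ge0}.$$
This is a discrete form of oscillating Brownian motion [KW78]. Expanding the cube gives $\mathbb ES_k^3-\mathbb ES_{k-1}^3=\frac92\mathbb E|S_{k-1}|$. Since $\mathbb ES_k^2\ge k$ and $\mathbb ES_k^4=O(k^2)$, Hölder's inequality gives $\mathbb E|S_k|\ge c\sqrt k$.

The third moment of $S_N/\sqrt N$ thus stays away from zero, while its mean is zero and its fourth moment is bounded. This perfectly conditioned sum has no normal limit.

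## 3 The cost of a sound confidence interval

### 3.1 Definitions

A *program* is a finite sequence of operations $+,-,\times,\div$ without branches. Its inputs may depend on $t$ but must converge as $t\to\infty$. For instance, $u$ may be an input. Let $y_i$ be the exact result of operation $i$ on the limit inputs. We require that this evaluation never divides by zero.

The *weight* of operation $i$ is $w_i=2^{e(y_i)-1}\,\partial x/\partial y_i$, where $\partial x/\partial y_i$ is the sensitivity of the output to a perturbation of $y_i$. We set $w_i=0$ if $y_i=0$, and require $w\ne0$. The *imbalance* of the program is $\max_i|w_i|/\|w\|_2$.

An *estimator* is any measurable function $\hat s(Z_1,\dots,Z_n)$. It may depend on $p$, $\alpha$ and $t$, and may include normality tests.

**Definition 1.** An estimator is *sound* if there is $\varepsilon>0$ such that every program of imbalance at most $\varepsilon$ satisfies $\mathbb P(\hat s>s)\le\alpha$ for all large $t$.

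We measure pessimism on the *reference sum*, a recursive summation with $N$ additions whose limit partial sums lie in $(1,2)$. For large $t$ its error is exactly $2u\sum_{i\le N}\xi_i$. This is asymptotically normal, with standard deviation $\sigma_{\rm ref}=u\sqrt{N/3}$.

**Definition 2.** An estimator *loses at most $\ell$ bits* if $\mathbb P(\hat s\ge s-\ell)\ge\frac12$ on the reference sum, for all large $N$ and, given $N$, all large $t$. The *cost* $\Lambda(n,p,\alpha)$ is the infimum of such $\ell$ over all sound estimators.

### 3.2 Summary of the results

**The limit distributions** of programs with vanishing imbalance are, up to scale, exactly the laws of $\int_0^1\sigma\,dW$ with $\sigma$ predictable and $1\le\sigma\le2$ (Theorem 1).

**With many samples**, the cost has an explicit limit (Theorem 2). Put
$$q=4+2\sqrt3,\qquad m=2q-1,\qquad \theta_*=1/m=7-4\sqrt3,$$
$$R(\theta)=1+(q-1)\Big(\frac{1-\theta}{(m-1)\theta}\Big)^{q/m}.$$
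For fixed $\alpha<\frac12$, $p\to1$ and $n=(1-p)^{-\theta+o(1)}\to\infty$, the cost tends to
$$g(\theta)=\begin{cases}1,&0\le\theta\le\theta_*,\\ \log_2\big(\sqrt\theta\,R(\theta)\big),&\theta_*\le\theta\le1.\end{cases}$$
Up to an arbitrarily small extra shift, $\hat s_{\rm CNH}-1$ is optimal in the first range and $\hat s_{\rm B}-\log_2R(\theta)$ in the second.

**With few samples**, the confidence level dominates the cost, which is $\log_2(1/\alpha)/(\gamma n)+O(1)$ for $p\ge\frac12$ and $\alpha<\frac12$ (Theorem 3). Consequently, no fixed number of guard bits makes $\hat s_{\rm CNH}$ sound for all $n$ and $\alpha$.

## 4 Error distributions in the central limit regime

### 4.1 Characterization

Call a continuous martingale $M$, on any filtered space, *admissible* if $M_0=0$ and $\langle M\rangle$ has a density with values in $[1,4]$. Let $\mathcal M_T$ be the set of laws of $M_T$.

This set is symmetric, and it is convex because a coin may be tossed at time zero. It is the dilation of $\mathcal M_1$ by $\sqrt T$. Convolution with $\mathcal N(0,\delta)$ maps it into $\mathcal M_{T+\delta}$. Throughout, $\mathcal N(0,v)$ has variance $v$ and density $\varphi_v$.

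**Theorem 1.**

*(a) Let $P_k$ be programs whose imbalance tends to zero. If $t_k\to\infty$ fast enough, the laws of $\sqrt{12}\,Z/(u\|w\|_2)$ are tight and their limit points lie in $\mathcal M_1$.*

*(b) Let $\mu\in\mathcal M_T$ and $\delta\ge0$. There are division-free programs $P_N$, with imbalance tending to zero, for which the law of $Z/\sigma_{\rm ref}$ tends weakly to $\mu*\mathcal N(0,\delta)$ as $t\to\infty$ and then $N\to\infty$. If $\delta>0$, the convergence holds in total variation.*

The compactness argument in (a) and Step 1 of (b) follow [DNS12].

*Proof of (a).* Fix a program and let $\delta_i$ be the noise added at operation $i$. By induction, $\delta_i=O(u)$ and the computed values tend to the $y_i$, uniformly in $\xi$.

If $y_i=0$, then $\delta_i=o(u)$. Otherwise, for large $t$, the value being perturbed has exponent $e(y_i)$ or $e(y_i)-1$. Hence $\delta_i=u2^{e(y_i)-1}\sigma_i\xi_i$, where $\sigma_i\in\{1,2\}$ depends only on $t$ and the earlier noises. The output is locally a smooth function of the inputs and the $\delta_i$, so
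$$Z/u=\sum_iw_i\sigma_i\xi_i+o(1).\tag{1}$$
For $P_k$, take $t_k$ so large that the remainder is at most $\|w\|_2/k$.

Place the partial sums of $\sqrt{12}\,w_i\sigma_i\xi_i/\|w\|_2$ at the times $\tau_i=\sum_{j\le i}w_j^2/\|w\|_2^2$, and interpolate linearly to get a process $S$. Burkholder's inequality gives $\mathbb E|S_\tau-S_{\tau'}|^4\le C|\tau-\tau'|^2$, so these processes are tight.

At the times $\tau_i$, the process $S$ is a martingale, $S^2-\tau$ is a submartingale and $S^2-4\tau$ is a supermartingale. The mesh tends to zero, so by uniform integrability every limit $M$ has the same three properties. By uniqueness of the Doob–Meyer decomposition, $\langle M\rangle_\tau-\tau$ and $4\tau-\langle M\rangle_\tau$ are nondecreasing. Thus $M$ is admissible. ∎

*Proof of (b). Step 1: reduction to polynomials.* Let $[y]$ denote $y$ clipped to $[0,1]$, let $h=T/K$, and let $G_0,\dots,G_K$ be independent standard normals. We claim that $\mu$ is a weak limit of laws of $Y_1+\dots+Y_K$, where
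$$Y_j=\sqrt{h\big(1+3[\pi_j(Y_0,\dots,Y_{j-1})]\big)}\;G_j,\tag{2}$$
the $\pi_j$ are polynomials, and $\pi_0=0$.

Write $M=\int\sigma\,dW$. Approximate $\sigma$ in $L^2$ by a predictable process with values in $[1,2]$ that is constant on $K$ equal intervals. This replaces $M_T$ by $\sqrt h\sum_{j\ge1}\sigma_jG_j$, with $G_j$ independent of $(\sigma_1,G_1,\dots,\sigma_j)$.

By successive conditional quantile transforms, the same joint law is obtained with $\sigma_j=f_j(G_0,\dots,G_{j-1})$, where $G_0$ supplies all auxiliary randomness. A further $L^2$ approximation makes the $f_j$ continuous, still with values in $[1,2]$.

With $f_0=1$, the triangular map $(G_j)\mapsto(Y_j)=(\sqrt hf_jG_j)$ has a continuous triangular inverse. So $(f_j^2-1)/3$ is a continuous function of $Y_0,\dots,Y_{j-1}$. Approximate it locally uniformly by polynomials. By induction on $j$, the variables (2) converge almost surely, which proves the claim.

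By a diagonal argument, it now suffices to realize the laws given by (2).

*Step 2: the program.* Let $J=\lfloor4Nh\rfloor$, and let $d\ge2$ bound the degrees of the $\pi_j$. For thresholds $c_{ji}\in(\frac{i-1}J,\frac iJ)$, define
$$V_{ji}=u^d\big(\pi_j(S_0/\sigma_{\rm ref},\dots,S_{j-1}/\sigma_{\rm ref})-c_{ji}\big).$$
Since $\sigma_{\rm ref}$ is a constant multiple of $u$, this is a homogeneous polynomial of degree $d$ in $(u,S_0,\dots,S_{j-1})$. The program, with its loops unrolled, is:

```
for j = 0..K:
    S[j] = 0
    for i = 1..J:
        V = V_ji(u, S[0], ..., S[j-1])    # monomial by monomial
        S[j] = S[j] + ((1 + V) - 1)
return 3/2 + (S[1] + ... + S[K])
```

Only the additions $1+V$ and the last addition have nonzero limit values. The gradient of each $V_{ji}$ vanishes at the origin. Hence $KJ+1$ weights equal 1 and the rest are zero, so the imbalance tends to zero. Also, $x_{\rm real}=\frac32+O(u^2)$.

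Fix $N$ and let $t\to\infty$. By induction, $S_j=O(u)$, and $V_{ji}=O(u^d)$ is computed with error $O(u^{d+1})$. The noise in $1+V$ is $2u\xi$ if $V\ge0$ and $u\xi$ otherwise.

Choose the thresholds block by block, avoiding the atoms of the limit of $\pi_j(S_0/\sigma_{\rm ref},\dots)$. Then almost surely $S_j/u\to\sum_i\sigma_{ji}\xi_{ji}$, where $\sigma_{ji}=2$ if that limit exceeds $c_{ji}$ and $\sigma_{ji}=1$ otherwise.

Given the earlier blocks, this is a sum of independent uniforms, of which $J[\pi_j]+O(1)$ are doubled. In units of $\sigma_{\rm ref}$, the limit of $S_j$ therefore has conditional variance $h(1+3[\pi_j])+O(1/N)$. The Berry–Esseen bound and induction on $j$ give convergence to (2) as $N\to\infty$. The noise of the last addition vanishes on this scale. This proves the case $\delta=0$.

*Step 3: total variation.* Append $\lfloor\delta N\rfloor$ additions of zero. The output is near $\frac32$, so these add independent noises $2u\xi$. Their normalized sum has a density that does not depend on $t$, and it tends to $\mathcal N(0,\delta)$ in total variation by the local limit theorem. Convolution with a fixed density turns weak convergence into convergence in total variation, which completes the proof. ∎

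### 4.2 From distributions to estimators

Theorem 1 reduces both bounds on the cost to statements about $\mathcal M_T$.

**Lemma 1.**

*(i) Let $B:\mathbb R^n\to[0,\infty)$ be continuous and positively homogeneous of degree one. Suppose each $\mu\in\mathcal M_1$ admits an $x$ with $\mu(|z|\ge x)<1-p$ and $\mu^{\otimes n}(B\le x)<\alpha$. Then $-\log_2B$ is sound. It loses at most $\ell$ bits if $\mathcal N(0,1)^{\otimes n}(B<2^\ell z_p)>\frac12$.*

*(ii) Suppose $\mu\in\mathcal M_T$ satisfies $\mu\ge c\,\mathcal N(0,v)$ as measures, with $c^n>2\alpha$, and $\mu(|z|>x)>1-p$ for some $x>0$. Then*
$$\Lambda\ge\log_2\frac{x}{z_p\sqrt v}.$$

*Proof.* (i) If the estimator is unsound, there are programs of vanishing imbalance on which $\mathbb P(B<Q)>\alpha$ for arbitrarily large $t$. By Theorem 1(a), their normalized errors converge along a subsequence to some $\mu\in\mathcal M_1$. In these units, the portmanteau theorem eventually gives $Q\le x$ and $\mathbb P(B\le x)<\alpha$, a contradiction. The claim on the loss follows from the central limit theorem.

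(ii) For small $\delta>0$, the law $\mu*\mathcal N(0,\delta)$ satisfies the hypotheses with $v+\delta$ in place of $v$. After rescaling, we may thus assume that $v=1$ and that $\mu$ is a total variation limit as in Theorem 1(b).

Suppose an estimator loses at most $\ell$ bits, with $2^\ell z_p<x$. The event $\{2^{-\hat s}\le x\sigma_{\rm ref}\}$ then eventually has probability at least $\frac12$ on the reference sum. The normalized error of that sum tends to $\mathcal N(0,1)$ in total variation. So on $P_N$ the same event has probability at least $c^n/2-o(1)>\alpha$. But $P_N$ has $Q>x\sigma_{\rm ref}$, so the estimator is unsound. ∎

Taking $\mu$ normal in (ii) gives $\Lambda\ge0$ whenever $\alpha<\frac12$.

## 5 Accuracy with many samples

In this section $L\to\infty$ and $\lambda=\sqrt{2L}$. We use the identities
$$q^2=4m,\qquad q(q-1)=m(q-4),\qquad q(q-4)=2(m-1).$$
We also use two standard bounds. For admissible $M$, a standard normal $G$ and $x\ge0$,
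$$\mathbb P\big(\pm(M_{\tau+r}-M_\tau)\ge x\mid\mathcal F_\tau\big)\le e^{-x^2/(8r)},\tag{3}$$
$$\mathbb E\big[(M_{\tau+r}-x)_+\mid\mathcal F_\tau\big]\ge\mathbb E(y+\sqrt rG-x)_+\big|_{y=M_\tau}.\tag{4}$$
The first follows from the exponential supermartingale. The second follows from Itô's formula, since its right side is a convex solution of the heat equation.

### 5.1 Extrapolating a quantile

A sample of size $e^{\theta L}$ reveals the quantile with tail probability $e^{-\theta L}$. We bound its ratio to the quantile with tail probability $e^{-L}$.

**Proposition 1.** *Let $\theta\in[\theta_*,1]$. Along a sequence $L\to\infty$, let $\mu_L\in\mathcal M_1$, and let $a_L\to a$ and $b_L\to b$ be nonnegative. If*
$$\mu_L(|z|>a_L\lambda)\le e^{-\theta L+o(L)},$$
*then $a\ge\sqrt\theta$. If moreover $\mu_L(|z|\ge b_L\lambda)\ge e^{-L-o(L)}$, then $b\le aR(\theta)$.*

*Proof.* Let $M_1$ have law $\mu_L$. By (3),
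$$\mathbb E(M_1-a_L\lambda)_+\le3\lambda\,\mathbb P(M_1>a_L\lambda)+\mathbb E(M_1-3\lambda)_+\le e^{-\theta L+o(L)}.\tag{5}$$
By (4), the left side is at least $e^{-a^2L-o(L)}$. Hence $a\ge\sqrt\theta$.

For the second claim we may assume $b>a$. We may also assume $\theta<1$, since the case $\theta=1$ follows by continuity. After a change of sign, $\mathbb P(M_1\ge b_L\lambda)\ge e^{-L-o(L)}$.

*Step 1: a likely path to the far tail.* Fix $K$. By (3), all $|M_{j/K}|$ are at most $3\lambda$, except with probability $2Ke^{-9L/4}$. Cover this range by unit intervals. There are $e^{o(L)}$ sequences of $K$ such intervals. So some sequence $I_1,\dots,I_K$, with $I_K$ meeting $[b_L\lambda,\infty)$, satisfies $\mathbb P(A_K)\ge e^{-L-o(L)}$, where
$$A_j=\{M_{i/K}\in I_i\text{ for }1\le i\le j\}.$$
Along a subsequence, $I_j/\lambda$ shrinks to a point $x_j$, with $x_K\ge b$. Put $x_0=0$ and $E_j=\frac K4\sum_{i>j}(x_i-x_{i-1})^2$.

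Applying (3) to each later increment gives $\mathbb P(A_K)\le\mathbb P(A_j)e^{-LE_j+o(L)}$. Applying (4) on $A_j$ and using (5) gives, for $j<K$,
$$\mathbb P(A_j)\exp\Big(-L\frac{(a-x_j)_+^2}{1-j/K}\Big)\le e^{-\theta L+o(L)}.$$
With $\Delta=1-\theta$, we obtain
$$E_0\le1,\qquad E_j\le\Delta+\frac{(a-x_j)_+^2}{1-j/K}.$$

Interpolate the $x_j$ linearly and let $K\to\infty$ through powers of two. Since $E_0\le1$, a subsequence converges uniformly, and weakly in $H^1$, to a path $x$ with $x(0)=0$ and $b\le x(1)\le2$. Set
$$D(r)=a-x(1-r),\qquad E(r)=\tfrac14\int_0^rD'^2.$$
Weak lower semicontinuity gives the following at dyadic $r$, and continuity extends it to all of $(0,1]$:
$$E(r)\le\Delta+D_+(r)^2/r.\tag{6}$$

*Step 2: a monotone quantity.* Let $\kappa=q/4-1$ and
$$H(r)=\frac q4\,\frac{D_+(r)^2}r-E(r)+\Delta.$$
By (6), $H\ge\kappa D_+^2/r$. Completing the square in $D'$ gives, almost everywhere,
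$$H'=\frac q2\frac{D_+D'}r-\frac{D'^2}4-\frac q4\frac{D_+^2}{r^2}\le\frac{q(q-1)}4\frac{D_+^2}{r^2}=m\kappa\frac{D_+^2}{r^2}\le\frac{mH}r.$$
Thus $r^{-m}H(r)$ is nonincreasing.

*Step 3: conclusion.* Let $d=(x(1)-a)/(q-1)>0$. Since $x(1)\le2=q\sqrt{\theta_*}\le qa$, we have $d\le a$. As $D(0)=-(q-1)d$ and $D(1)=a$, there is $\rho\in(0,1]$ with $D(\rho)=d$.

By Cauchy–Schwarz, $E(\rho)\ge q^2d^2/(4\rho)$. Therefore
$$\kappa a^2\le H(1)\le\rho^{-m}H(\rho)\le\rho^{-m}\big(\Delta-m\kappa d^2/\rho\big).$$
Over $\rho>0$, the last expression is largest at $\rho_0=(m-1)d^2/\Delta$, where it equals $\kappa d^2\rho_0^{-2q}$. So $a\le d\rho_0^{-q}$, which rearranges to
$$\Big(\frac da\Big)^m\le\Big(\frac{\Delta}{(m-1)a^2}\Big)^q\le\Big(\frac{1-\theta}{(m-1)\theta}\Big)^q.$$
Hence $b\le a+(q-1)d\le aR(\theta)$. ∎

### 5.2 Hiding a tail behind a normal distribution

We now construct a law that attains this ratio and looks normal. The next lemma, based on Bass's embedding [Bas83], lets us erase the visible effect of the construction.

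**Lemma 2.** *Let $1<v<4$. For small enough $\omega$, every even probability density $f$ with $|f/\varphi_v-1|\le\omega$ defines a law in $\mathcal M_1$.*

*Proof.* Let $\Psi$ be the odd increasing map for which $\sqrt v\,\Psi(G)$ has density $f$. It is locally Lipschitz. With $\bar F=1-F$, we have $\bar F(\Psi(x))/\bar F(x)=1+O(\omega)$ uniformly in $x\ge0$. On this half-line,
$$|(\ln\varphi_1)'|=x\le\varphi_1/\bar F=|(\ln\bar F)'|.$$
So $\varphi_1(\Psi(x))/\varphi_1(x)=1+O(\omega)$ as well, and the change of variables formula gives $\Psi'=1+O(\omega)$ almost everywhere.

The martingale $\mathbb E[\sqrt v\,\Psi(W_1)\mid\mathcal F_\tau]$ starts at zero and has volatility $\sqrt v\,\mathbb E[\Psi'(W_1)\mid\mathcal F_\tau]$. This lies in $[1,2]$ for small $\omega$. ∎

**Proposition 2.** *Let $\theta\in(\theta_*,1)$, $b=\sqrt\theta R(\theta)$ and $0<\varepsilon<\theta$. There is $v\in(1,1+\varepsilon)$ such that, for all large $L$, some $\mu\in\mathcal M_1$ satisfies*
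$$\mu\ge(1-e^{-\theta L})\,\mathcal N(0,v),\qquad \mu\big(|z|>(b-\varepsilon)\lambda\big)>e^{-(1+3\varepsilon)L}.$$

*Proof. Step 1: the extremal path.* Define $\rho\in(0,1)$ by $(m-1)\theta\rho^m=1-\theta$. Let $D(r)=\sqrt\theta\,r^q$ on $[\rho,1]$, continued by its tangent on $[0,\rho]$. Put
$$x(\tau)=\sqrt\theta-D(1-\tau),\qquad C(\tau)=\tfrac14\int_0^\tau x'^2.$$
The path $x$ is $C^1$, increasing and concave, with $x(0)=0$ and $x(1)=b$.

Write $r=1-\tau$. For $r\ge\rho$, integration gives $C=\theta(1-r^m)=\theta-D^2/r$. For $r=\rho(1-\beta)$ with $0\le\beta\le1$, it gives
$$C=\theta+\theta\rho^m(m\beta-1),\qquad D=\sqrt\theta\rho^q(1-q\beta).$$
In particular $C(1)=1$, and for $\beta<1$,
$$C+D^2/r-\theta=\theta\rho^m\,\frac{3m\beta^2}{1-\beta}\ge0.$$
Thus $C+D^2/r\ge\theta$ for all $\tau<1$. We claim that, for all real $y$,
$$C(\tau)+\frac{(y-x(\tau))^2}{1-\tau}\ge\min(y^2,\theta).\tag{7}$$
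The case $y=\sqrt\theta$ has just been proved, and the others follow from it.

- If $y<\sqrt\theta$, the left side minus $y^2$ has $y$-derivative $2(\tau y-x(\tau))/(1-\tau)$. This is nonpositive because $x(\tau)\ge\tau b$.
- If $y>\sqrt\theta\ge x(\tau)$, the left side increases with $y$.
- If $x(\tau)>\sqrt\theta$, then $C(\tau)\ge\theta$, because this already holds when the path crosses $\sqrt\theta$.

*Step 2: high volatility along the path only.* Split $[0,1]$ into $K$ blocks of length $h=1/K$, and put $v=1+3h$. Take $K$ so large that $v<1+\varepsilon$, $\sqrt{v\theta}<b$, and the sums
$$C_j=\frac1{4h}\sum_{i\le j}\big(x(ih)-x((i-1)h)\big)^2$$
satisfy $C(jh)-\varepsilon\le C_j\le C(jh)$.

Say that a block *succeeds* if the increment of $M$ is within 1 of the increment of $\lambda x$. Give $M$ volatility 2 on a block if all earlier blocks succeeded, and volatility 1 otherwise. Let $A_j$ be the event that the first $j$ blocks succeed, and let $\nu$ be the law of $M_1$. Then $\mathbb P(A_j)=e^{-LC_j+o(L)}$. On $A_K$ we have $|M_1-b\lambda|\le K$.

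On $A_j\setminus A_{j+1}$, with $0\le j<K$,
$$M_1=M_{jh}+2(W_{(j+1)h}-W_{jh})+(W_1-W_{(j+1)h}).$$
The last two terms form a normal variable of variance $1-jh+3h$, independent of $\mathcal F_{jh}$. Dropping the condition that block $j+1$ fails, we see that this part of $\nu$ has density at $\lambda y$ at most
$$\exp\Big(-L\Big[C(jh)-\varepsilon+\frac{(y-x(jh))^2}{1-jh+3h}\Big]+o(L)\Big),$$
uniformly for $|y|\le3$. By (7),
$$\begin{aligned}C(jh)+\frac{(y-x(jh))^2}{1-jh+3h}&=\min_{y'}\Big[C(jh)+\frac{(y'-x(jh))^2}{1-jh}+\frac{(y-y')^2}{3h}\Big]\\&\ge\min_{y'}\Big[\min(y'^2,\theta)+\frac{(y-y')^2}{3h}\Big]\ge\min(y^2/v,\theta).\end{aligned}$$

Let $I=\{|z|\le\lambda\sqrt{v\theta}\}$, and let $\bar\nu\in\mathcal M_1$ be the symmetrization of $\nu$. For large $L$, the event $A_K$ contributes nothing to $I$, and it has probability at most $e^{-(1-\varepsilon)L+o(L)}$. Using (3) beyond $3\lambda$, we conclude that
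$$\bar\nu\le e^{\varepsilon L+o(L)}\mathcal N(0,v)\ \text{ on }I,\qquad \bar\nu(I^c)\le e^{-(\theta-\varepsilon)L+o(L)}.\tag{8}$$

*Step 3: compensation.* Let $\eta=e^{-2\varepsilon L}$ and $c=1-\eta\bar\nu(I^c)$. By (8), $c\ge1-e^{-\theta L}$ for large $L$. The measure
$$\nu'=\frac{c\,\mathcal N(0,v)-\eta\,\bar\nu|_I}{1-\eta}$$
is even and has mass one. By (8), its density divided by $\varphi_v$ tends uniformly to 1. Lemma 2 gives $\nu'\in\mathcal M_1$. By convexity, $\mathcal M_1$ also contains
$$\mu=\eta\bar\nu+(1-\eta)\nu'=c\,\mathcal N(0,v)+\eta\,\bar\nu|_{I^c}.$$
Finally, $\mu(|z|>(b-\varepsilon)\lambda)\ge\eta\,\mathbb P(A_K)\ge e^{-(1+2\varepsilon)L-o(L)}$. ∎

### 5.3 The optimal shift

**Theorem 2.** *Fix $\alpha\in(0,\frac12)$ and $\theta\in[0,1]$. Let $p\to1$ and $n\to\infty$ with $\ln n/\ln\frac1{1-p}\to\theta$. Then*
$$\Lambda(n,p,\alpha)\to g(\theta).$$
*For each $\eta>0$, the following estimator is eventually sound and loses at most $g(\theta)+\eta+o(1)$ bits:*
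$$\hat s_{\rm CNH}-1-\eta\quad(\theta\le\theta_*),\qquad\quad \hat s_{\rm B}-\log_2R(\theta)-\eta\quad(\theta\ge\theta_*).$$

*Proof.* Recall that $z_p^2\sim2\ln\frac1{1-p}$.

*Lower bound.* For $\theta=1$ the bound is $\Lambda\ge0$. Otherwise, choose $\theta'\in(\max(\theta,\theta_*),1)$ and a small $\varepsilon$ with $(1+3\varepsilon)\theta<\theta'$. Apply Proposition 2 to $\theta'$, with $e^{-(1+3\varepsilon)L}=1-p$. Then $(1-e^{-\theta'L})^n\to1>2\alpha$, and Lemma 1(ii) gives
$$\liminf\Lambda\ge\log_2\frac{\sqrt{\theta'}R(\theta')-\varepsilon}{\sqrt{(1+\varepsilon)(1+3\varepsilon)}}.$$
Let $\varepsilon\to0$ and $\theta'\downarrow\max(\theta,\theta_*)$. Since $\sqrt{\theta_*}R(\theta_*)=q/\sqrt m=2$, the right side tends to $g(\theta)$.

*Upper bound for $\theta\le\theta_*$.* Here $B=2^{1+\eta}(1+o(1))z_p\hat\sigma$. Take $x=2^{1+\eta/2}z_p$ in Lemma 1(i). By (3), eventually $\mu(|z|\ge x)<1-p$ for all $\mu\in\mathcal M_1$.

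These laws have variance at least 1 and uniformly bounded fourth moments. Chebyshev's inequality thus gives $\mu^{\otimes n}(B\le x)=O(1/n)$ uniformly. On standard normal samples $\hat\sigma\to1$ in probability, which gives the loss.

*Upper bound for $\theta\ge\theta_*$.* Here $B=2^\eta R(\theta)\max_i|Z_i|$. Put $e^{-L}=1-p$. For $\mu\in\mathcal M_1$, take
$$x=1+\sup\{y:\mu(|z|\ge y)\ge e^{-L}\},$$
so that $\mu(|z|\ge x)<e^{-L}\le\mu(|z|\ge x-1)$. Suppose $\mu^{\otimes n}(B\le x)\ge\alpha$ along a sequence of such laws. Then
$$\mu\Big(|z|>\frac x{2^\eta R(\theta)}\Big)\le\frac{\ln(1/\alpha)}n=e^{-\theta L+o(L)}.$$
By (3), $x/\lambda$ has a finite limit $b$ along a subsequence. Proposition 1 applies with $a=b/(2^\eta R(\theta))$. It gives $a>0$ and $b\le2^{-\eta}b$, a contradiction.

So Lemma 1(i) applies. On standard normal samples, $\max_i|Z_i|/z_p\to\sqrt\theta$ in probability, which gives the loss. ∎

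**Application.** Take the square root of the Bernoulli sample size, so that $\theta=\frac12$. Asymptotically, a shift of about 1.40 bits makes $\hat s_{\rm B}$ sound. It then gives up about 0.90 bits on the reference sum, and no sound estimator gives up less. A preliminary normality test cannot help, because the joint law of the sample in the lower bound is within $o(1)$ of a normal one in total variation.

## 6 Accuracy with few samples

With a small sample, the main risk is that all runs fall close to the reference by accident. The following known result governs this event.

**Fact** ([AT10]; see [AZ16, Assumption 2.5, Section 4.2 and (1.10)]). *There are $\gamma\in(0,1)$, constants $A,\kappa>0$ and a $C^2$ function $\psi$ with $0<\psi(y)\le Ae^{-\kappa y^2}$, such that $\Phi(x,r)=r^{-\gamma/2}\psi(x/\sqrt r)$ solves*
$$\partial_r\Phi=\tfrac12\max_{1\le\sigma\le2}\sigma^2\partial_x^2\Phi.$$

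Solving the profile equation numerically gives $\gamma\approx0.51$. No proof uses this value.

**Theorem 3.** *There is an absolute constant $C$ such that, for all $n\ge1$, $p\in[\frac12,1)$ and $\alpha\in(0,\frac12)$,*
$$\Big|\Lambda(n,p,\alpha)-\frac{\log_2(1/\alpha)}{\gamma n}\Big|\le C.$$

*Proof.* All constants below are absolute. For admissible $M$ and $\varepsilon>0$, Itô's formula shows that $\Phi(M_\tau,1+\varepsilon^2-\tau)$ is a bounded supermartingale. Hence
$$\mathbb E\,\psi(M_1/\varepsilon)\le\varepsilon^\gamma(1+\varepsilon^2)^{-\gamma/2}\psi(0).\tag{9}$$
Equality holds for the diffusion with volatility 2 where $\partial_x^2\Phi>0$ and 1 elsewhere. This diffusion exists weakly, because its coefficient is measurable, bounded and bounded away from zero [Kry80, Section 2.6].

Since $\psi$ is bounded below on $[-1,1]$, (9) gives the first inequality below for all $\varepsilon>0$. Integrating it gives the second.
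$$\mathbb P(|M_1|\le\varepsilon)\le C_1\varepsilon^\gamma,\qquad \mathbb E\,e^{-M_1^2/\varepsilon^2}\le C_1\varepsilon^\gamma.\tag{10}$$

*Upper bound.* Let $\tilde\sigma^2=\frac1n\sum_iZ_i^2$. Under any law in $\mathcal M_1$, Markov's inequality and (10) give $\mathbb P(\tilde\sigma\le\varepsilon)\le(eC_1\varepsilon^\gamma)^n$. Choose $\varepsilon$ to make this bound equal to $\alpha/2$, and set
$$x=\sqrt{8\ln\tfrac4{1-p}},\qquad B=x\tilde\sigma/\varepsilon.$$
By (3) and Lemma 1(i), $-\log_2B$ is sound. On standard normal samples, $\tilde\sigma<2$ with probability at least $\frac34$. Also, $x/z_p$ is bounded for $p\ge\frac12$. The loss is therefore at most
$$\log_2(1/\varepsilon)+O(1)=\frac{\log_2(1/\alpha)}{\gamma n}+O(1).$$

*Lower bound.* There is $c_1>0$ such that
$$\mu(|z|>c_1z_p)>1-p\qquad(\mu\in\mathcal M_T,\ T\ge1,\ p\ge\tfrac12).\tag{11}$$
By dilation it suffices to check $T=1$. For $p$ above some $p_0<1$, the constant $\frac12$ works, by the first claim of Proposition 1 with $\theta=1$. For $p\le p_0$, use (10).

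Now let $\varepsilon\le1$, let $M$ attain equality in (9), and let $\mu$ be the law of $M_1$ convolved with $\mathcal N(0,\varepsilon^2/\kappa)$. Since $(z-M_1)^2\le2z^2+2M_1^2$,
$$\mu\ge2^{-1/2}\,\mathbb E\big[e^{-\kappa M_1^2/\varepsilon^2}\big]\,\mathcal N\Big(0,\frac{\varepsilon^2}{2\kappa}\Big)\ge c_2\varepsilon^\gamma\,\mathcal N\Big(0,\frac{\varepsilon^2}{2\kappa}\Big).$$
The last step uses $e^{-\kappa y^2}\ge\psi(y)/A$.

Choose $\varepsilon$ with $(c_2\varepsilon^\gamma)^n=3\alpha$. If $\varepsilon\le1$, Lemma 1(ii) and (11) give $\Lambda\ge\log_2(c_1\sqrt{2\kappa}/\varepsilon)$, as required. If $\varepsilon>1$, then $\log_2(1/\alpha)/(\gamma n)$ is bounded and $\Lambda\ge0$ suffices. ∎

**Application.** For fixed $n\ge2$, the lower $\chi^2$ quantile is of order $\alpha^{2/(n-1)}$ as $\alpha\to0$. So $\hat s_{\rm CNH}$ loses $\log_2(1/\alpha)/(n-1)+O(1)$ bits. When $n>1/(1-\gamma)$, this falls short of Theorem 3 by an unbounded amount. Numerically, that condition is $n\ge3$. For such $n$, any $p\ge\frac12$ and any fixed margin $\ell$, the estimator $\hat s_{\rm CNH}-\ell$ is unsound once $\alpha$ is small enough.

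## 7 Conclusion and Future Works

For branch-free programs with no dominant rounding error, the normal interval of [S+21] is unsound, but the distribution-free sample size is not needed. Theorems 2 and 3 give the asymptotically optimal compromise between runs and certified bits. The whole effect comes from the factor of two between the noise on either side of a power of two.

The upper bounds use only expansion (1). They therefore extend to the MCA variants that perturb operands, since each such perturbation acts as an addition of zero. They also extend to the difference of two independent runs, which does not require knowing $x_{\rm real}$. The lower bounds are proved only for the variant of Section 2.1.

Several limitations remain. The precision tends to infinity before the program grows, and the final rounding is ignored. Theorem 2 gives no rate of convergence and the constant in Theorem 3 is not evaluated, so neither yet provides finite-sample tables. Finally, the extremal programs are artificial and use multiplications. Section 2.3 shows that summation alone already breaks normality, and its exact cost remains open.

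## Appendix: Tabulated limiting shifts and costs

The values are the limits of Theorem 2, rounded to two decimals.

| $\theta$ | $\theta_*\approx0.072$ | 0.25 | 0.5 | 0.75 | 0.9 | 0.99 | 1 |
|---|---|---|---|---|---|---|---|
| Shift $\log_2R(\theta)$ of $\hat s_{\rm B}$ | 2.90 | 1.98 | 1.40 | 0.93 | 0.59 | 0.19 | 0 |
| Cost $g(\theta)$ | 1 | 0.98 | 0.90 | 0.73 | 0.51 | 0.18 | 0 |
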